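\documentclass{report}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[noend]{algpseudocode}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\fn}[1]{\textsc{#1}}
\newcommand{\id}[1]{\mathit{#1}}
\newcommand{\none}{\textbf{none}}
\title{Narrow compare-and-swap: a tight tradeoff between width and deterministic step complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We determine how the width of compare-and-swap (CAS) affects the worst-case step complexity of deterministic wait-free objects shared by $P$ threads. CAS objects hold only $K\ge3$ distinct values, while read/write registers may be of any size.
\begin{itemize}
\item Long-lived counters, fetch-and-add objects, snapshots, queues, stacks and LL/SC bits require $(P-1)/(K-1)$ steps. This remains true for arbitrary deterministic base objects with $K$ states.
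\item This cost has to be paid only once per operation. Any $T$-step implementation from polynomially many registers and wide CAS objects, with $T\le P^{1-\varepsilon}$ for a fixed $\varepsilon>0$, can be converted to one with $K$-valued CAS objects, polynomial memory and $O(T+P/K)$ steps.
\end{itemize}
Consequently, long-lived fetch-and-add has step complexity $\Theta(\log P+P/K)$, as does the write-and-f-array for addition, and long-lived LL/SC has step complexity $\Theta(\lceil P/K\rceil)$. We also separate CAS from LL/SC exponentially: fetch-and-add takes $\Theta(P)$ steps with two-bit CAS objects, but $O(\log^2P)$ steps with two-bit LL/SC objects that support read and validate.
\end{abstract}

\tableofcontents

\chapter{Introduction}

Fast wait-free algorithms rely on CAS objects that are wide enough to hold a version number or a pointer. The write-and-f-array of Obryk~\cite{obryk} was designed to provide fetch-and-add without unrealistically large CAS objects. Its CAS objects still need $\Omega(\log M)$ bits for $M$ operations. In the accompanying C++ implementation, the objects holding version numbers were the only ones that could not be split into narrower ones, and they confined the code to 64-bit machines. This work asks how far CAS objects can be narrowed and at what cost, and answers with matching bounds.

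\section{Concurrent Objects}

There are $P\ge2$ asynchronous threads that communicate through deterministic atomic \emph{base objects}. A \emph{step} is one access to a base object. All implementations are deterministic and linearizable. The \emph{step complexity} is the largest number of steps that a thread takes in one operation, and the \emph{memory complexity} is the number of base objects. An implementation is \emph{long-lived} if there is no bound on the number of operations. It is \emph{obstruction-free} if an operation terminates whenever it runs alone for long enough; wait-free implementations have this property. Logarithms are to base $2$ unless indicated otherwise.

A \emph{register} supports reads and writes. A \emph{CAS object} supports reads and $\fn{CAS}(o,n)$, which changes the value to $n$ if it equals $o$ and reports whether it did. It is \emph{$K$-valued} if its domain has $K$ elements, so $K=2^w$ for a $w$-bit word. An object is \emph{historyless} if each of its operations either never changes the state or sets it to a value that does not depend on the old state. Registers and swap objects are examples.

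An \emph{LL/SC object} supports \fn{LL}, which returns the value, and $\fn{SC}(y)$, which stores $y$ if and only if no \fn{SC} has succeeded since the caller's last \fn{LL}, and reports whether it did. When it is used as a base object, it also supports plain reads and \fn{VL} (validate), which tells whether an \fn{SC} would succeed. Such an object remembers a link for each thread, so it has many more states than values.

A \emph{write-and-f-array}~\cite{obryk} has one operation that atomically writes an array element and returns the result of applying an associative operator $f$ to the whole array. We consider arrays with one element per thread. When $f$ is addition, the object implements fetch-and-add.

\section{The Width of CAS}

The two ends of the range are well understood. With historyless objects and resettable consensus, long-lived counters and many related objects require $P-1$ steps, by the theorem of Jayanti, Tan and Toueg~\cite{jtt}. Aspnes, Attiya, Censor-Hillel and Hendler~\cite{aach} gave a version for a limited number of operations. With wide CAS or LL/SC objects, fetch-and-add takes $O(\log P)$ steps~\cite{ew}, which is optimal~\cite{jayanti98}, and queues take polylogarithmically many~\cite{nr}.

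Less is known in between. Deterministic constant-time simulations of LL/SC use CAS objects with about $2\log P$ tag bits~\cite{am}, with $4\log P$ bits~\cite{jp}, or wide enough to address $\Theta(P^2)$ buffers~\cite{bw}. Bencivenga, Habashi and Woelfel~\cite{bhw} use tags of $\log P+O(1)$ bits for a constant number of links per thread, with the help of randomization and fetch-and-add. Afek and Stupp~\cite{as} showed that the domain of a single CAS object limits the number of threads among which it can elect a leader. Aghazadeh and Woelfel~\cite{aw} proved a time--space tradeoff for LL/SC from bounded CAS objects. Their tradeoff does not depend on the width, and it permits constant time once the memory is linear. We know of no earlier lower bound on step complexity in terms of the width of CAS that allows unlimited memory and registers of unlimited size.

\section{Results}

Our first result (Theorem~\ref{thm-lower}) extends the bound of~\cite{jtt} to \emph{all} deterministic base objects with at most $K$ states. For the long-lived objects listed there, some operation running alone accesses at least $(P-1)/(K-1)$ distinct base objects. Historyless objects of any size may be used in addition.

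The second result (Theorem~\ref{thm-narrow}) shows that this cost is additive. For $K\ge3$, a wait-free implementation with step complexity $T$ from $S$ registers and CAS objects of any width can be converted to one with $K$-valued CAS objects and step complexity
\[
O\!\left(\frac PK+T\left\lceil\frac{\log(PST)}{\log K}\right\rceil\right).
\]
Together with known bounds for wide CAS, these results give the optimal step complexities with $K$-valued CAS objects ($K\ge3$) and registers of unrestricted size:
\begin{center}
\begin{tabular}{ll}
long-lived fetch-and-add, write-and-f-array ($f=+$), queue, stack & $\Theta(\log P+P/K)$\\
long-lived LL/SC, integer-valued CAS & $\Theta(\lceil P/K\rceil)$\\
LL/SC, integer-valued CAS, limited to $M\ge P^2$ operations & $\Theta(\lceil\min\{P/K,\log_KM\}\rceil)$
\end{tabular}
\end{center}
Thus logarithmic-time fetch-and-add is possible exactly when CAS has at least $\log P-\log\log P-O(1)$ bits. Constant-time LL/SC is possible exactly when it has at least $\log P-O(1)$ bits.

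Only the CAS objects become narrow. Our registers hold version numbers, data and private states of threads, and our long-lived implementations use polynomial rather than near-linear memory. The lower bound concerns the worst case, and the last line of the table shows that for small $K$ it needs very long executions.

\chapter{The Lower Bound}

We follow the plan of~\cite{jtt}: an adversary hides recent operations from a reader by restoring the objects that the reader is going to access. One delayed write restores a register. A delayed CAS acts on only one value, and the algorithm may avoid that value. We therefore delay several threads on different transitions of the same object, a device also used by Afek and Stupp~\cite{as}. The new point is that $K-1$ threads per object always suffice, and that they can be found within a bounded number of operations.

Threads may be restricted to fixed client programs, and all executions below are understood to obey those programs. The \emph{cost} of an execution is the number of operations invoked in it.

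\begin{lemma}\label{lem-pin}
Let $K\ge2$ and let $O$ be a base object that is historyless or has at most $K$ states. Fix a configuration, a set $F$ of threads and an integer $b\ge1$. There are an execution $\alpha$ by $F$ of cost at most $(K^2-1)b$, a set $Z\subseteq F$ of at most $K-1$ threads poised to access $O$ after $\alpha$, and a state $r$ with the following property. After $\alpha$ and any further execution by $F\setminus Z$ of cost at most $b$, the object $O$ can be put in state $r$ by letting some threads of $Z$ take one step each.
\end{lemma}
\begin{proof}
Suppose that $O$ is historyless. If some execution by $F$ of cost at most $b$ leaves a thread poised to overwrite $O$, we take that execution and that thread. Otherwise we take $\alpha$ and $Z$ empty and let $r$ be the present state.

Now let the states be $1,\ldots,K$, and let $x$ denote the current one. We maintain a forest on the states, initially without edges, whose edges point towards the roots. Each edge $a\to a'$ has its own \emph{frozen} thread, which is poised to apply an operation to $O$ that maps $a$ to $a'$. Let $\id{root}(a)$ be the root of the tree containing $a$.

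We perform rounds for as long as the unfrozen threads of $F$ have an execution of cost at most $b$ that changes $\id{root}(x)$. In a round we follow such an execution until just before the first step that changes $\id{root}(x)$. Say that this step is by thread $p$ and leads from $a$ to $a'$.
\begin{itemize}
\item If $\id{root}(a')>\id{root}(a)$, we let $p$ take the step.
\item Otherwise we freeze $p$ and make $a\to a'$ the outgoing edge of $a$. If $a$ had another outgoing edge, we delete it and unfreeze its thread. Since $a'$ was in a different tree, we still have a forest.
\end{itemize}
Consider $\Phi=\id{root}(x)-2\sum_a\id{root}(a)$. A round of the first kind increases $\Phi$. In a round of the second kind, $\id{root}(x)$ falls by some $\delta\ge1$ and the sum falls by at least $\delta$, so $\Phi$ increases again. Initially $\Phi\ge1-K(K+1)$, and always $\Phi\le1-2K$. Hence there are at most $K(K-1)$ rounds.

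At the end, let $Z$ be the set of frozen threads and let $r=\id{root}(x)$. A forest has at most $K-1$ edges. Every execution by $F\setminus Z$ of cost at most $b$ leaves $x$ in the tree of $r$, and the threads on the path from $x$ to $r$ then restore the state $r$.
\end{proof}

\begin{lemma}\label{lem-blind}
Let all base objects be as in Lemma~\ref{lem-pin}, and let $t\ge0$ be an integer with $t(K-1)\le P-2$. Fix a configuration, an idle thread $q$ and an operation $\pi$. Suppose that after every execution by the other threads of cost at most $K^{2t}b$, the thread $q$ running alone completes $\pi$ and accesses at most $t$ distinct objects.

Then there are an execution $\alpha$ by the other threads of cost at most $(K^{2t}-1)b$, a thread $p\ne q$ and a response $y$ with the following property. For every execution $\gamma$ by $p$ of cost at most $b$ that follows $\alpha$, there is an execution $\beta$ of cost $0$ by the remaining $P-2$ threads such that $q$, running $\pi$ alone after $\alpha\gamma\beta$, returns $y$.
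\end{lemma}
\begin{proof}
Let $b_i=K^{2(t-i)}b$. For $i=0,1,\ldots$ we construct an execution $\alpha_i$ of cost at most $b_0-b_i$, objects $O_1,\ldots,O_i$, states $r_1,\ldots,r_i$, and disjoint sets $Z_1,\ldots,Z_i$ of at most $K-1$ threads each. Let $F_i$ be the set of threads outside $\{q\}\cup Z_1\cup\dots\cup Z_i$. We require the following:
\begin{enumerate}
\item After $\alpha_i$ and any execution by $F_i$ of cost at most $b_i$, each $O_j$ can be put in state $r_j$ by steps of $Z_j$ that access only $O_j$.
\item If $q$ starts $\pi$ alone when each $O_j$ is in state $r_j$, the first $i$ distinct objects that it accesses are $O_1,\ldots,O_i$.
\end{enumerate}
The empty execution works for $i=0$. Given stage $i$, the states $r_j$ determine the run of $q$ until it accesses a further object. If it returns some $y$ before that, we are done: take $\alpha=\alpha_i$ and any $p\in F_i$. The set $F_i$ is nonempty because $i(K-1)\le P-2$.

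Otherwise $i<t$. Let $O_{i+1}$ be the further object, and extend $\alpha_i$ by applying Lemma~\ref{lem-pin} to $O_{i+1}$, $F_i$ and $b_{i+1}$. The extension costs at most $b_i-b_{i+1}$. Followed by any execution by $F_{i+1}$ of cost at most $b_{i+1}$, it forms an execution by $F_i$ of cost at most $b_i$. So the first requirement persists for the earlier objects.
\end{proof}

\begin{theorem}\label{thm-lower}
Consider an obstruction-free implementation of one of the following objects: a counter with increment and read, fetch-and-increment, a write-and-f-array for integer addition, a snapshot, queue or stack of integers, an integer-valued CAS object, or a one-bit LL/SC object. Let every base object be historyless or have at most $K\ge2$ states. If the implementation is correct in all executions with at most $M\le\infty$ operations, then some operation running alone accesses at least
\[
\min\left\{\frac{P-1}{K-1},\ \frac12\log_K\frac{M}{7P}\right\}
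\]
distinct base objects.
\end{theorem}
\begin{proof}
Suppose that every operation running alone accesses at most $t$ objects, where the integer $t\ge0$ is smaller than both terms. Then $t(K-1)\le P-2$ and $7PK^{2t}<M$. We apply Lemma~\ref{lem-blind} with $b=3P$.

\emph{Counter and fetch-and-increment.} The other threads only increment, and $\pi$ is a read or a fetch-and-increment. Let $a$ be the cost of $\alpha$. The empty $\gamma$ shows that $y\le a$. Now let $p$ finish its pending operation, if any, and perform $P$ more. At most $P-2$ increments are then incomplete, so $y\ge a+2$, a contradiction.

\emph{Write-and-f-array and snapshot.} These implement a counter at one operation per counter operation. Each thread other than $q$ writes the number of its increments, and $q$ obtains the sum.

\emph{Queue and stack.} We start from a configuration in which $3PK^{2t}+1$ items have been inserted, so that successive removals return $0,1,2,\ldots$. Removals then act as fetch-and-increment. At most $6PK^{2t}+2\le M$ operations are used in total.

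\emph{CAS.} The other threads repeatedly read a value $v$ and call $\fn{CAS}(v,v+1)$, and $\pi$ is a read. Let $u$ be the largest value returned by a read in $\alpha$, or the initial value if there is none. The empty $\gamma$ gives $y\le u+1$. If $p$ finishes its iteration and performs two more, which costs at most $5$, we get $y\ge u+2$.

\emph{LL/SC.} The other threads alternate \fn{LL} and \fn{SC} with arbitrary arguments, and $\pi$ is an \fn{LL}. Let $p$ finish its current pair and then repeat \fn{LL}, $\fn{SC}(1-y)$ until it succeeds. Each failure is caused by a different \fn{SC} that was pending after $\alpha$, so $P-1$ attempts suffice. Any pending \fn{SC} that is linearized after the success of $p$ fails, because its \fn{LL} finished in $\alpha$. Hence $q$ must return $1-y$, a contradiction.
\end{proof}

\chapter{The Relay Object}

The adversary above succeeds by making old data look current. We begin the upper bound with a helper object whose only task is to prevent that.

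A \emph{relay} has an initial value and a source procedure \fn{src}, supplied by its user. Any thread may call \fn{look}. Designated \emph{writers} may call \fn{refresh}, which calls \fn{src} at most twice. We require the following property.
\begin{description}
\item[(R)] A \fn{look} returns the initial value or the result of a finished call to \fn{src}. If a \fn{refresh} $\rho$ finished before the \fn{look} started, it returns the result of a call to \fn{src} that started after $\rho$ started.
\end{description}
The step complexity of a relay does not include the steps of \fn{src}.

Our relays implement \fn{refresh} as two calls to a procedure \fn{push}. To analyze them, we define a \emph{position}, which starts at $0$ and grows in unit steps, and we give each stored value a \emph{label}. The initial value has label $0$.

\begin{lemma}\label{lem-push}
Property (R) follows from these three conditions:
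\begin{enumerate}
\item The position increases during every complete \fn{push}.
\item Every value stored by \fn{push} has a label $k\ge1$ and comes from a call to \fn{src} that started after the position reached $k-1$.
\item A \fn{look} returns a value whose label is at least the position at its start.
\end{enumerate}
\end{lemma}
\begin{proof}
If the position is $k$ when $\rho$ starts, it is at least $k+2$ when $\rho$ finishes. A later \fn{look} thus returns the result of a call that started after the position reached $k+1$.
\end{proof}

\section{A Limited-use Relay}

The first relay keeps its position in a $K$-ary variant of the max register of~\cite{aac}.

\begin{lemma}\label{lem-limited}
A relay for any number of writers and at most $D\ge2$ calls to \fn{push} can be implemented from $O(D)$ registers and $K$-valued CAS objects, with step complexity $O(\lceil\log_KD\rceil)$. Writers may abandon a call while inside \fn{src}.
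\end{lemma}
\begin{proof}
Write the numbers $0,\ldots,D$ in base $K$ with $d=\lceil\log_K(D+1)\rceil$ digits. Each proper prefix $u$ of such a number has a CAS object $W[u]$, initially $0$, that holds the next digit. The position is the number spelled by descending from the empty prefix. A \fn{look} descends, obtains $k$ and reads the register $R[k]$. A \fn{push} descends, obtains $k$, and writes $\fn{src}()$ to $R[k+1]$ with label $k+1$. It then takes the longest prefix $u$ of $k$ whose next digit $a$ is less than $K-1$, and calls $W[u].\fn{CAS}(a,a+1)$.

By induction, nodes to the left of the position's path hold $K-1$ and nodes to its right hold $0$. The CAS therefore moves the position from $k$ to $k+1$, or fails if the position is already larger. Moreover, each prefix obtained by a descent was a prefix of the position at some moment of the descent. Indeed, if the position leaves the subtree of $u$ before $W[u]$ is read, the digit read is $K-1$, which was correct just before the position left. The conditions of Lemma~\ref{lem-push} follow.
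\end{proof}

\section{A Long-lived Relay}

The second relay serves $g$ writers, numbered $0,\ldots,g-1$, and its CAS objects have only $O(g)$ values. With so few values the writers cannot have large private supplies of tags, so they search for a safe value together.

The memory consists of $B=4g+2$ \emph{segments}; let $L=g+B$. The CAS object $X$ holds the active segment $s$ and a direction $h\in\{0,1\}$. The CAS object $C[s]\in\{0,\ldots,L\}$ moves from $0$ to $L$ if $h=0$, and back if $h=1$, so it is never reset. Each move is preceded by one task of the search for the next segment. All other variables are registers. The register $A[p]$ announces at most two segments, in the manner of hazard pointers~\cite{michael}. Initially the sets $A[p]$ are empty, all entries of $R$ hold the initial value, and everything else is zero.

\begin{algorithmic}[1]
\Function{look}{}
 \State $(s,h)\gets X$; \ $i\gets C[s]$; \ \Return $R[s][i]$
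\EndFunction
\Function{task}{$s,h,j$}
 \If{$j<g$}
  \ForAll{$c\in A[j]$} $\id{Mark}[s][h][c]\gets1$ \EndFor
 \Else
  \State $c\gets j-g$; \ $\id{Mark}[s][1-h][c]\gets0$
  \If{$c\ne s$ \textbf{and} $\id{Mark}[s][h][c]=0$} $\id{Next}[s]\gets c$ \EndIf
 \EndIf
\EndFunction
\Function{push$_p$}{}
 \State $(s,h)\gets X$; \ $A[p]\gets\{s\}$
 \If{$X\ne(s,h)$} \Return \label{l-check1}\EndIf
 \State $i\gets C[s]$; \ $j\gets|i-hL|$ \label{l-count}
 \If{$j<L$}
  \State $\fn{task}(s,h,j)$
  \State $R[s][i+1-2h]\gets\fn{src}()$ \label{l-store1}
  \State $C[s].\fn{CAS}(i,i+1-2h)$ \label{l-cas1}
 \Else
  \State $s'\gets\id{Next}[s]$; \ $A[p]\gets\{s,s'\}$; \ $i'\gets C[s']$
  \If{$X\ne(s,h)$} \Return \label{l-check2}\EndIf
  \State $R[s'][i']\gets\fn{src}()$ \label{l-store2}
  \State $X.\fn{CAS}((s,h),(s',i'/L))$ \label{l-cas2}
 \EndIf
\EndFunction
\end{algorithmic}

Successful CAS operations on $X$ divide an execution into \emph{phases} $0,1,\ldots$. A \fn{push} that gets past line~\ref{l-check1} \emph{belongs} to the phase in which it does so, and $s$ is its \emph{main segment}. Until it returns, it \emph{holds} $s$, and it also holds $s'$ once it is past line~\ref{l-check2}.

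\begin{lemma}\label{lem-phase}
Let $X=(s,h)$ in phase $\varphi$.
\begin{enumerate}
\item[(a)] When $\varphi$ begins, $C[s]=hL$, every other counter is $0$ or $L$, all bits $\id{Mark}[s][h][\cdot]$ are $0$, and no unfinished \fn{push} of an earlier phase has main segment $s$.
\item[(b)] When a segment $c$ is written to $\id{Next}[s]$ during $\varphi$, no \fn{push} of an earlier phase holds $c$.
\item[(c)] $\id{Next}[s]$ is written during $\varphi$ before $C[s]$ reaches $(1-h)L$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) holds for phase $0$. Assume it for all phases up to $\varphi$, and consider the execution until the end of $\varphi$. The main segment of an unfinished \fn{push} does not become active again. So a \fn{push} can get past line~\ref{l-check2}, or succeed in line~\ref{l-cas2}, only in its own phase. Also, the fields $C$, $\id{Mark}$ and $\id{Next}$ of the active segment are modified only by calls that belong to the present phase. Thus the active counter moves in unit steps from one end to the other. The phase cannot end before the counter arrives, and afterwards the calls of that phase fail in line~\ref{l-cas1}. In particular, a counter changes only while its segment is active, and task $j$ is completed within the phase before the counter makes move $j+1$.

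For (b), suppose that a \fn{push} of an earlier phase, by writer $p$, holds $c$. Then $A[p]$ has contained $c$ since before $\varphi$ began, so task $p$ set $\id{Mark}[s][h][c]$. Nobody clears this bit in $\varphi$. Any execution of task $g+c$ starts later and sees the bit set.

For (c), consider the part of $\varphi$ before $C[s]$ arrives. A \fn{push} started in this period announces only $s$. Hence $A[p]$ shows at most four other segments: two that it contained when $\varphi$ began, and two announced by a call that was then in progress. As $B=4g+2$, some $c\ne s$ remains unmarked, and task $g+c$ writes it.

Finally, let the next phase have $X=(s',h')$. By (c), $s'$ was written to $\id{Next}[s]$ during $\varphi$. So $s'\ne s$, and by (b) no unfinished \fn{push} has main segment $s'$. The counter $C[s']$ did not change during $\varphi$, so it equals $h'L$. If $s'$ was never active, its marks are $0$. Otherwise its last phase had direction $1-h'$ and cleared $\id{Mark}[s'][h'][\cdot]$, and by (a) for that phase nobody has set these bits since it began. This proves (a) for $\varphi+1$.
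\end{proof}

\begin{lemma}\label{lem-relay}
The code above implements a relay for $g$ writers with step complexity $O(1)$ and memory complexity $O(g^2)$. Its CAS objects have at most $8g+4$ values.
\end{lemma}
\begin{proof}
In phase $\varphi$ with $X=(s,h)$, define the position to be $\varphi(L+1)+|C[s]-hL|$. A \fn{push} of phase $\varphi$ uses label $\varphi(L+1)+j+1$ in line~\ref{l-store1} and label $(\varphi+1)(L+1)$ in line~\ref{l-store2}. We check the conditions of Lemma~\ref{lem-push}. Every change of $X$ or of a counter increments the position, and each way of finishing a \fn{push} implies such a change. The second condition holds because \fn{src} is called after line~\ref{l-count}.

Consider a \fn{look} that reads $s$ and $i$. Counters change only while their segments are active, so at some moment of the \fn{look}, no later than its read of $C[s]$, the segment $s$ was active with $C[s]=i$. Let $k$, $\varphi$ and $h$ be the position, phase and direction at that moment. We may assume $k>0$. The \fn{push} that moved the position to $k$ had stored a value with label $k$ in $R[s][i]$. It suffices to show that no smaller label is stored there afterwards.

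Only calls that hold $s$ write to $R[s]$. If $\varphi\ge1$, then by Lemma~\ref{lem-phase}(b) calls of phases before $\varphi-1$ no longer held $s$ when it was chosen in phase $\varphi-1$. This choice preceded the store. Calls of phase $\varphi-1$ write only to the entry $R[s][hL]$ of this segment, and if $i=hL$ their label is $k$. Calls of phase $\varphi$ write to $R[s][i]$ in line~\ref{l-store1} only with label $k$. All remaining writes have larger labels.

The object $X$ has $2B=8g+4$ values, and each counter has $5g+3$.
\end{proof}

For a single writer, one register is a relay. Taking $g=\min\{P,\max\{1,\lfloor(K-4)/8\rfloor\}\}$, we can therefore divide the threads into $O(\lceil P/K\rceil)$ \emph{groups}, each with a constant-time long-lived relay.

\chapter{The Versioned Cell}

The next object is the history object of~\cite{obryk} without access to old versions. Its state is a version $V$, initially $0$, and a value $Y$. Its single-threaded specification is:
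\begin{algorithmic}[1]
\Function{get-current}{}
 \State \Return $(V,Y)$
\EndFunction
\Function{publish}{$v,y$}
 \If{$v\ne V+1$} \Return false \EndIf
 \State $(V,Y)\gets(v,y)$; \ \Return true
\EndFunction
\end{algorithmic}
A cell implements LL/SC directly, with each thread remembering the version seen by its last \fn{LL}. In turn, LL/SC implements $\fn{CAS}(o,n)$. The caller performs \fn{LL}, returns false if the value is not $o$, returns true if $o=n$, and otherwise returns the result of $\fn{SC}(n)$. Every successful \fn{SC} changes the value, so a CAS whose \fn{SC} fails can be linearized just after the first successful \fn{SC} that follows its \fn{LL}.

From now on $K\ge3$. We will need single-use consensus on arbitrary values. Take a balanced tree of arity at most $K-1$, with a register for each thread at the leaves and an initially empty CAS object at every other node. A thread writes its proposal to its leaf and climbs to the root, trying to change each node from empty to the child it came from. It then descends along these pointers and returns the proposal it reaches. Pointers never change and lead only to nonempty nodes, so all threads agree. This takes $O(\lceil\log_KP\rceil)$ steps and $O(P)$ objects.

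\section{Reusing Memory}

We will twice be in the following situation. A sequence of \emph{records} become current one after another. Each contains at most four \emph{names}, and a name denotes a region of memory. A thread that proposes a successor to a record $r$ copies some names from $r$ and may \emph{allocate} one more. It does so only if $r$ was current at some moment after its previous proposal had won or lost. Each allocation that enters a current record has a unique \emph{stamp}, which can be computed from the record.

A thread \emph{protects} the names of a record by writing them to its announcement register and then confirming that they were in the current record, with the same stamps, at some later moment. If it is confirmed, the protection counts from that write until the register is next written. Regions are accessed only under confirmed protection. The first half of the following lemma is the standard incremental scan of announcements~\cite{am,michael,bw}.

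\begin{lemma}\label{lem-reuse}
With $O(P^2)$ names and one step per allocation, we can ensure that a name is allocated only when it is neither protected nor in the current record. At a constant factor in steps and memory, a region of registers and $K$-valued CAS objects can then be made to appear freshly initialized for each stamp.
\end{lemma}
\begin{proof}
Each thread owns $6P+4$ names, none of which is in the initial record. It works in rounds of $P$ allocations, and starts each round with $P$ names known to be safe. It notes the record $r$ on which the first proposal of the round is based, and reads one announcement register with each allocation. At the end of the round it excludes the names in $r$, the $P$ names just allocated and the at most $4P$ names it saw. At least $P$ names remain. A remaining name is absent from $r$ and from all later records until its owner allocates it again. Any protection of it therefore began before $r$ became current, and ended before the corresponding register was read. So the remaining names are safe.

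It follows that all accesses to a region under one stamp finish before any access under the next stamp begins. A register now stores a stamp with its value, and a value with an old stamp is read as the initial value. A CAS object is represented by two CAS objects $W_0,W_1$ and a header register $(\sigma,a)$. Between stamps, $W_{1-a}$ has the initial value. An access with stamp $e$ reads the header. If $\sigma=e$, it uses $W_a$. Otherwise it resets $W_a$ with a read and a CAS, writes $(e,1-a)$ to the header, and uses $W_{1-a}$. All accesses with stamp $e$ thus use the same clean copy, and apply nothing but resets to the other copy. This restores the invariant for the next stamp.
\end{proof}

\section{The Implementation}

A record of the cell is a triple $(v,z,y)$ consisting of a version, a name and a value. The initial record is $r_0$. The region $z$, with stamp $v$, contains the consensus object that chooses the next record. Each name $z$ also has an ordinary register $\id{Out}[z]$, initially $r_0$, which is never reinitialized.

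The implementation is parameterized by a \emph{locator}, a pair of procedures \fn{look} and \fn{refresh} that help to find the current record.

\begin{algorithmic}[1]
\Function{find}{}
 \State $r\gets\fn{look}()$; \ $r'\gets\id{Out}[r.z]$
 \State \Return whichever of $r,r'$ has the larger version
\EndFunction
\Function{get-current}{}
 \State $r\gets\fn{find}()$; \ \Return $(r.v,r.y)$
\EndFunction
\Function{publish$_p$}{$v,y$}
 \State $r\gets\fn{find}()$
 \If{$r.v\ne v-1$} \Return false \EndIf
 \State $\id{Ann}[p]\gets r.z$
 \If{$\fn{find}().v\ne v-1$} \Return false \label{l-protect}\EndIf
 \State $\fn{refresh}()$
 \State $z\gets\fn{allocate}()$ \label{l-alloc}
 \State $d\gets$ the decision on proposal $(v,z,y)$ in region $r.z$ with stamp $r.v$ \label{l-decide}
 \State $\id{Out}[r.z]\gets d$ \label{l-out}
 \State \Return $d.z=z$
\EndFunction
\end{algorithmic}

The locator must satisfy the following condition.
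\begin{description}
\item[(F)] A finished \fn{look} returns $r_0$ or the result of a finished \fn{find}. If a \fn{refresh} $\rho$ finished before the \fn{look} started, the version returned is at least that returned by some finished \fn{find} that started after $\rho$ started.
\end{description}
A locator may also \emph{abort}, in which case the enclosing cell operation is abandoned. Aborted calls do not count as finished.

\begin{lemma}\label{lem-cell}
With any locator that satisfies (F), the cell is linearizable, and aborted operations have no effect on its state.
\end{lemma}
\begin{proof}
We prove two claims by simultaneous induction on time.
\begin{enumerate}
\item The distinct records written in line~\ref{l-out}, in the order of their first writes, are $r_1,r_2,\ldots$ with $r_v.v=v$. The version in each $\id{Out}[z]$ never decreases. We say that $r_v$ becomes current at its first write.
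\item A finished \fn{find} returns a record that was current at some moment during the call.
\end{enumerate}
By the second claim for earlier calls, line~\ref{l-protect} confirms a protection, and Lemma~\ref{lem-reuse} applies. All calls with argument $v$ that reach line~\ref{l-decide} therefore use the same fresh consensus object. They write the same record to $\id{Out}[r_{v-1}.z]$, after $r_{v-1}$ has become current. These writes are made under protection, so they precede any reuse of the name. This gives the first claim.

For the second, let $r_w$ be current when the \fn{find} starts. The record it returns has already become current, so it suffices to show that its version is at least $w$. Assume $w\ge1$. The thread that first wrote $r_w$ had finished a \fn{refresh} that started after $r_{w-1}$ became current. By (F) and induction, \fn{look} returns a version of at least $w-1$. If it returns $r_{w-1}$, then $\id{Out}[r_{w-1}.z]$ supplies a version of at least $w$.

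We linearize \fn{get-current}, and a \fn{publish} that returns early, at the moment that the second claim provides for its last \fn{find}. The call whose proposal is $r_v$ is linearized when $r_v$ becomes current. This happens after it proposes and no later than its own line~\ref{l-out}. Proposals for one version have different names, so no other call with argument $v$ returns true. The other calls are linearized as they return, when the version is at least $v$. An aborted operation stops before line~\ref{l-alloc} and proposes nothing.
\end{proof}

\begin{theorem}\label{thm-cell}
For $K\ge3$, a long-lived versioned cell has a wait-free implementation from $O(P^3)$ registers and $K$-valued CAS objects with step complexity $O(\lceil P/K\rceil)$. If the number of operations is limited to $M\ge P$, it also has one with $O(P^3+M)$ base objects and step complexity $O(\lceil\log_KM\rceil)$.
\end{theorem}
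\begin{proof}
Give each group a long-lived relay with source \fn{find} and initial value $r_0$. The locator's \fn{refresh} refreshes the relay of the caller's group. Its \fn{look} looks at all the relays and returns the record with the largest version. Then (R) implies (F). An operation makes $O(1)$ calls to \fn{find}, and consensus costs $O(\lceil\log_KP\rceil)=O(\lceil P/K\rceil)$ steps. For the second statement, use a single relay from Lemma~\ref{lem-limited} with $D=2M$.
\end{proof}

\chapter{The Narrowing Construction}

Let $\mathcal A$ be a wait-free implementation with step complexity $T\ge1$ from $S$ base objects, each a register or a CAS object of any width. Simulating every access with Theorem~\ref{thm-cell} would cost $O(T\lceil P/K\rceil)$ steps. We now remove the factor $T$ from the term $P/K$.

A thread pays $O(\lceil P/K\rceil)$ steps to learn the current \emph{epoch}. The epoch supplies fresh limited-use relays, which locate the simulated objects quickly. If the thread is so slow that these relays expire, other threads will have completed its operation. Helping is scheduled round-robin by version number, as in~\cite{herlihy,obryk}.

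\section{Epochs}

We use \emph{slow} cells $\id{Clock}$ and $\id{Res}[q]$, one for each thread $q$, taken from Theorem~\ref{thm-cell}. We also use $S+P$ \emph{fast} cells: $\id{Obj}[x]$ for each base object $x$ of $\mathcal A$, and $\id{St}[q]$ for each thread $q$. The register $\id{Req}[q]$ holds the sequence number, initially $0$, and the description of the latest operation of $q$.

Let $E=2P+S+1$. A version $\tau$ of $\id{Clock}$ is called a \emph{tick}, and it lies in epoch $\lfloor\tau/E\rfloor$. Throughout epoch $e$, the value of $\id{Clock}$ lists the names of four regions with stamps $e-1,\ldots,e+2$. They are managed by a separate instance of Lemma~\ref{lem-reuse}, with announcement registers $\id{Guard}[p]$. The region with stamp $i$ contains a bit $\id{Closed}[i]$, initially $0$. For each fast cell $c$ it also contains a limited-use relay $\id{Hint}[i][c]$, whose initial value is the initial record of $c$.

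\begin{algorithmic}[1]
\Function{perform$_p$}{$\id{op}$}
 \State $\id{seq}\gets\id{seq}+1$; \ $\id{Req}[p]\gets(\id{seq},\id{op})$ \Comment{$\id{seq}$ is private}
 \For{at most two iterations}
  \State $(\tau',N)\gets\id{Clock}.\fn{get-current}()$; \ $\id{Guard}[p]\gets N$
  \State $(\tau,\cdot)\gets\id{Clock}.\fn{get-current}()$; \ $e\gets\lfloor\tau/E\rfloor$
  \If{$e=\lfloor\tau'/E\rfloor$} \label{l-epoch}
   \State $\fn{run}(p)$; \ $\fn{chore}(\tau\bmod E)$ \Comment{on abort, go to line~\ref{l-result}} \label{l-work}
   \If{$E$ divides $\tau+1$} drop the oldest name of $N$ and allocate a new one \EndIf
   \State $\id{Clock}.\fn{publish}(\tau+1,N)$; \ \textbf{break}
  \EndIf
 \EndFor
 \State \Return the value in $\id{Res}[p].\fn{get-current}()$ \label{l-result}
\EndFunction
\Function{chore}{$j$}
 \If{$j<P$} $\fn{run}(j)$
 \ElsIf{$j<E-1$} call \fn{refresh} of the locator of fast cell number $j-P$
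 \Else\ $\id{Closed}[e-1]\gets1$
 \EndIf
\EndFunction
\end{algorithmic}

The procedure $\fn{run}(q)$, given in the next section, completes the operation of $q$. It uses $O(T)$ operations on fast cells and at most one on a slow cell. A thread working with epoch $e$ uses the following locator for a fast cell $c$:
\begin{itemize}
\item \fn{look} looks at $\id{Hint}[e][c]$ and then reads $\id{Closed}[e]$. It aborts if the bit is set, and otherwise returns the record obtained.
\item \fn{refresh} refreshes $\id{Hint}[i][c]$ for $i=e-1,\ldots,e+2$, using the caller's \fn{find} on $c$ as the source.
\end{itemize}

The clock leaves a tick only after some thread has executed the whole chore of that tick within it. Consequently, $\id{Closed}[e]$ is first set during the last tick of epoch $e+1$.

After a thread executes line~\ref{l-work} with tick $\tau$, its operation returns only when the clock has passed $\tau$. So at most $PE$ operations work with any one epoch. A relay is pushed only by the operations of four epochs, each of which makes $O(T)$ calls to \fn{push}. A capacity of $D=O(PET)$ therefore suffices.

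\begin{lemma}\label{lem-fast}
The locator of a fast cell satisfies (F).
\end{lemma}
\begin{proof}
The first part of (F) follows from (R). For the second, let a \fn{look} $\ell$ with epoch $e$ finish without aborting, and let a \fn{refresh} $\rho$ with epoch $e'$ finish before $\ell$ starts.
\begin{itemize}
\item If $e'\ge e+2$, then $\id{Closed}[e]$ was set before $\ell$ started, which is impossible.
\item If $e-2\le e'\le e+1$, then $\rho$ refreshed $\id{Hint}[e][c]$, and (R) applies.
\item If $e'\le e-3$, note that $\rho$ found $\id{Closed}[e']$ unset. So it started before epoch $e'+2$ began, and hence before epoch $e-1$ began. The chore for $c$ in epoch $e-1$ thus started after $\rho$ started and finished before $\ell$ started. That chore refreshed $\id{Hint}[e][c]$, and (R) applies to it.\qedhere
\end{itemize}
\end{proof}

By Lemma~\ref{lem-cell} we may now regard all cells as atomic. An abort merely stops a thread between two of its cell operations.

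\section{Executing Operations}

Several threads may execute the same operation of $\mathcal A$, and each of its accesses must take effect once. Such cooperative execution with constant overhead is known~\cite{barnes,bb}. We give a version for cells, in which a value is acknowledged before it is overwritten, as in the recoverable CAS of~\cite{abh}.

The cell $\id{Obj}[x]$ holds the value of $x$ and a tag, initially \none. The cell $\id{St}[q]$ holds a triple $(m,\sigma,u)$. Here $m$ counts the simulated invocations of $q$, and $\sigma$ is the private state of $q$ in $\mathcal A$. This state is either idle, and then includes the last response, or poised on an access. The field $u$ is \none, or the version of $\id{Obj}[x]$ that the access is trying to replace. Such an access \emph{wins} or \emph{loses}. A CAS returns true if it wins and false if it loses, and a write simply completes in both cases.

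\begin{algorithmic}[1]
\Function{run}{$q$}
 \State $(m,\cdot)\gets\id{Req}[q]$
 \For{$2T+1$ iterations} $\fn{advance}(q)$ \EndFor
 \State $(\cdot,(m',\sigma,\cdot))\gets\id{St}[q].\fn{get-current}()$
 \If{$m'=m\ge1$ \textbf{and} $\sigma$ is idle} $\id{Res}[q].\fn{publish}(m,\text{the response in }\sigma)$ \EndIf
\EndFunction
\Function{advance}{$q$}
 \State $(k,(m,\sigma,u))\gets\id{St}[q].\fn{get-current}()$
 \If{$\sigma$ is idle}
  \State $(m',\id{op})\gets\id{Req}[q]$
  \If{$m'=m+1$} $\id{St}[q].\fn{publish}(k+1,(m',\sigma\text{ after invoking }\id{op},\none))$ \EndIf
  \State \Return
 \EndIf
 \State let $\sigma$ be poised on an access $a$ to an object $x$
 \State $(v,(y,\id{tag}))\gets\id{Obj}[x].\fn{get-current}()$ \label{l-read}
 \If{$u=\none$ \textbf{and} $a$ leaves $y$ unchanged}
  \State $\id{St}[q].\fn{publish}(k+1,(m,\sigma\text{ after applying }a\text{ to }y,\none))$ \label{l-trivial}
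 \ElsIf{$u=\none$}
  \State $\id{St}[q].\fn{publish}(k+1,(m,\sigma,v))$ \label{l-arm}
 \Else
  \If{$v=u$}
   \State $\fn{ack}(\id{tag})$; \ $\id{Obj}[x].\fn{publish}(u+1,(\text{the value written by }a,(q,k)))$
  \EndIf
  \State $(\cdot,(\cdot,\id{tag}))\gets\id{Obj}[x].\fn{get-current}()$; \ $\fn{ack}(\id{tag})$ \label{l-reread}
  \State $\id{St}[q].\fn{publish}(k+1,(m,\sigma\text{ after }a\text{ loses},\none))$ \label{l-lose}
 \EndIf
\EndFunction
\Function{ack}{$\id{tag}$}
 \If{$\id{tag}=\none$} \Return \EndIf
 \State $(q,k)\gets\id{tag}$; \ $(k',(m,\sigma,\cdot))\gets\id{St}[q].\fn{get-current}()$
 \If{$k'=k$} $\id{St}[q].\fn{publish}(k+1,(m,\sigma\text{ after its access wins},\none))$ \EndIf
\EndFunction
\end{algorithmic}

\begin{lemma}\label{lem-sim}
The states published in the cells $\id{St}[q]$ describe an execution of $\mathcal A$. In it, each access takes place while $\id{St}[q]$ shows $q$ poised on that access.
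\end{lemma}
\begin{proof}
An access completed by line~\ref{l-trivial} is placed at line~\ref{l-read} of the successful publisher. Any other completed access goes through line~\ref{l-arm}, which creates a version $k$ of $\id{St}[q]$ with some $u\ne\none$. The tag $(q,k)$ can appear only in version $u+1$ of $\id{Obj}[x]$. That version is published after line~\ref{l-read} of the thread that created version $k$. It is also published before $\id{St}[q]$ leaves version $k$, whether this happens in \fn{ack} or in line~\ref{l-lose}.

Suppose that version $u+1$ has tag $(q,k)$. A thread about to execute line~\ref{l-lose} for $(q,k)$ has read a version of at least $u+1$ in line~\ref{l-reread}. If it read $u+1$, it has completed $\fn{ack}((q,k))$ itself. Otherwise the publisher of version $u+2$ has done so. In both cases line~\ref{l-lose} fails, so the access can only be recorded as winning. We place it at the publication of version $u+1$, where it has the right effect.

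Suppose that version $u+1$ has another tag. Then the access can only be recorded as losing. Every publication changes the value of $x$, so a losing CAS correctly fails if we place it just after this publication. We place a losing write just before it. In that case $x$ is a register, so the winner is also a write and overwrites the loser at once.
\end{proof}

\begin{lemma}\label{lem-result}
When the $m$-th operation of $p$ executes line~\ref{l-result}, the cell $\id{Res}[p]$ has version $m$ and holds the response of the $m$-th simulated operation of $p$.
\end{lemma}
\begin{proof}
Only that response can be published as version $m$, and no larger version can yet be published. By induction on $m$, the earlier operations of $p$ have been simulated and $\id{Res}[p]$ has version $m-1$ when $m$ is written to $\id{Req}[p]$.

Consider a complete $\fn{run}(p)$ that reads $m$. Until operation $m$ has been simulated, the version of $\id{St}[p]$ increases during each \fn{advance}. The operation needs at most $2T+1$ such increases. After the loop, therefore, either the caller tries to publish the response, or $p$ has already received it and moved on. In both cases $\id{Res}[p]$ ends with a version of at least $m$.

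It remains to find such a \fn{run} before line~\ref{l-result}. If $p$ completes its own, we are done. If $p$ aborts with epoch $e$, the clock has reached the last tick of epoch $e+1$. The chore $\fn{run}(p)$ of that epoch has then been completed, and it started after $p$ wrote its request. If the test in line~\ref{l-epoch} fails twice, a whole epoch has elapsed since the request was written, and the same conclusion holds.
\end{proof}

\begin{theorem}\label{thm-narrow}
Let $\mathcal A$ be a wait-free implementation with step complexity $T\ge1$ from $S$ registers and CAS objects of any width. For every $K\ge3$, the same object has a wait-free implementation from $(PST)^{O(1)}$ registers and $K$-valued CAS objects with step complexity
\[
O\!\left(\frac PK+T\left\lceil\frac{\log(PST)}{\log K}\right\rceil\right).
\]
If $S\le P^{O(1)}$ and $T\le P^{1-\varepsilon}$ for a fixed $\varepsilon>0$, this is $O(T+P/K)$. During the first $M$ operations each register holds $O(1)$ items. Each item is a value, operation or private state of $\mathcal A$, or an integer of $O(\log(PSTM))$ bits.
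\end{theorem}
\begin{proof}
By Lemmas~\ref{lem-sim} and~\ref{lem-result}, each simulated operation lies within the corresponding call to \fn{perform} and has the same response. So linearizability is inherited from $\mathcal A$.

A call makes $O(1)$ operations on slow cells and $O(T)$ operations on fast cells or their locators. Each of the latter takes $O(\lceil\log_KD\rceil+\lceil\log_KP\rceil)$ steps. The memory consists of $O(S+P)$ cells and $O(P^2)$ regions of $O((S+P)D)$ objects each. The register contents can be read off the code.

For the simplified bound, if $K\ge P^{\varepsilon/2}$, the ceiling is $O(1)$. Otherwise the second term is $O(P^{1-\varepsilon}\log P)=O(P/K)$.
\end{proof}

\chapter{Applications}

In this chapter $K\ge3$, and registers are of unrestricted size unless we say otherwise.

\begin{corollary}\label{cor-faa}
Every object with a deterministic single-threaded specification has a long-lived wait-free implementation from $P^{O(1)}$ registers and $K$-valued CAS objects with step complexity $O(\log P+P/K)$. This is optimal, regardless of memory, for fetch-and-increment, fetch-and-add, the write-and-f-array for addition, queues and stacks.
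\end{corollary}
\begin{proof}
With unbounded LL/SC objects, every such object can be implemented with $O(P)$ base objects and $O(\log P)$ steps~\cite{adt,jayanti98}. For example, a thread announces its operation in an f-array~\cite{farray} whose operator is concatenation. It then tries twice to apply all outstanding announcements to one LL/SC object that holds the state and the latest responses. Adding version numbers replaces LL/SC by wide CAS, and Theorem~\ref{thm-narrow} gives the upper bound.

Jayanti~\cite{jayanti98} proved that fetch-and-increment, queues and stacks require $\Omega(\log P)$ steps from unbounded registers and LL/SC objects, and hence also from CAS objects. Theorem~\ref{thm-lower} gives $\Omega(P/K)$. The other two objects implement fetch-and-increment.
\end{proof}

Much smaller registers suffice if we start from an algorithm that has them. Threads of the write-and-f-array of~\cite{obryk} keep $O(\log P)$ words of private state, where a word holds an array element or a version number. Theorem~\ref{thm-narrow} turns it into a write-and-f-array with $K$-valued CAS objects, registers of $O(\log P)$ words and step complexity $O(\log^3P+P/K)$.

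\begin{corollary}
With registers and $K$-valued CAS objects, the step complexity of a long-lived LL/SC object or integer-valued CAS object is $\Theta(\lceil P/K\rceil)$. If the number of operations is limited to $M\ge P^2$, it is $\Theta(\lceil\min\{P/K,\log_KM\}\rceil)$.
\end{corollary}
\begin{proof}
Combine Theorems~\ref{thm-lower} and~\ref{thm-cell}. For $M\ge P^2$ we have $\frac12\log_K(M/7P)\ge\frac14\log_KM-1$, and at least one step is always needed.
\end{proof}

The lower bound counts states rather than values, so it does not cover narrow LL/SC objects. They turn out to be exponentially faster.

\begin{corollary}
Every object with a deterministic single-threaded specification has a long-lived wait-free implementation from registers and two-bit LL/SC objects (with read and \fn{VL}) with step complexity $O(\log^2P)$. With two-bit CAS objects instead, long-lived fetch-and-add has step complexity $\Theta(P)$.
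\end{corollary}
\begin{proof}
The second statement is Corollary~\ref{cor-faa} with $K=4$. For the first, we build a relay for all $P$ threads with step complexity $O(\log P)$.

Take a balanced binary tree with a register for each thread at the leaves. Every other node holds an LL/SC bit that points to a child. A \fn{look} descends by plain reads. A \fn{push} by $p$ performs \fn{LL} on the root and writes $\fn{src}()$ to the leaf of $p$. At each proper ancestor of the leaf other than the root, from the bottom up, it then makes two attempts. An attempt performs \fn{LL} on the node, returns from \fn{push} if \fn{VL} on the root fails, and otherwise performs an \fn{SC} that points the node towards $p$. Finally, $p$ performs such an \fn{SC} on the root.

The position is the number of successful \fn{SC} operations on the root. The label of a \fn{push} is one more than the position at its first \fn{LL}. The first two conditions of Lemma~\ref{lem-push} are immediate. For the third, say that a \fn{push} \emph{passes} its leaf when it writes it, an intermediate node when it completes both attempts there, and the root when its \fn{SC} there succeeds. We claim that once a \fn{push} with label $k$ has passed a node, every later descent from that node returns a label of at least $k$.

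We use induction on the height. At a leaf, labels never decrease. At an intermediate node, the two attempts contain a successful \fn{SC} together with its \fn{LL}: either one of their own, or the one that defeated the second attempt. This \fn{SC} and all later successful ones validated the root after the position had reached $k-1$. So they belong to calls with labels of at least $k$, and each points to a child that its call has passed. The same holds at the root, where later successes have larger labels. This proves the claim.

Two-bit LL/SC objects implement the three-valued CAS objects needed for consensus. With this relay as the locator, Lemma~\ref{lem-cell} therefore gives a cell, and so a wide LL/SC object, with step complexity $O(\log P)$. We substitute it into the $O(\log P)$-step construction from the proof of Corollary~\ref{cor-faa}.
\end{proof}

\chapter{Extensions and Open Problems}

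Theorem~\ref{thm-lower} puts no restriction on the instructions of a $w$-bit word, provided that they are deterministic and that the word has no hidden state. Hence narrow hardware fetch-and-add, or any other instruction of this kind, cannot remove the term $P/2^w$. The theorem also bounds memory from below, since it counts distinct objects.

Three questions remain.
\begin{itemize}
\item Can fetch-and-add achieve $O(\log P+P/K)$ steps for every $K\ge3$ with near-linear memory, and with registers whose size does not depend on the number of operations?
\item Randomized helping avoids the linear lower bound for snapshots from registers~\cite{ac}. What is the optimal expected step complexity of fetch-and-add as a function of $K$?
\item Counters from registers can have polylogarithmic amortized step complexity~\cite{baig}, so Theorem~\ref{thm-lower} does not extend to amortized complexity. Does constant-width CAS allow fetch-and-add in $O(\log P)$ amortized steps?
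\end{itemize}

\end{document}
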